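# Polynomial-time Deconvolution of Sparse Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a planted network with several hidden layers be learned in polynomial time when it is wide and its units are not separated? We study zero-one networks of any depth, with biases and Gaussian inputs in $\mathbb R^d$, where each of the $n$ units of the last hidden layer depends on at most $r$ first-layer neurons. We prove that a small random perturbation of the output weights makes these networks learnable to accuracy $\epsilon$, from noisy samples, in time $(nd/\epsilon)^{O(r)}$. The hidden layers are adversarial, apart from a conditioning assumption inside each unit. No assumption relates different units. For statistical query algorithms, the exponent is of optimal order and the perturbation cannot be removed. The proof deconvolves a signed measure supported on a union of low-dimensional spheres, using implicit moments of polynomially large order. It also covers max pooling and gated ReLU units.

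## 1 Introduction

**Sparse deconvolution.** A two-layer network is a family of generalized moments of a sparse measure:
$$f(x)=\int\varphi(w^\top x)\,d\mu(w),\qquad \mu=\sum_{i=1}^n a_i\delta_{w_i}.$$
For the zero-one activation, Daneshmand and Bach [1] show that gradient descent recovers $\mu$ in polynomial time when the $a_i$ are equal and the $w_i$ lie on a half-circle. In higher dimension they switch to designed moments, and they point out that the complexity of learning a planted network is open. We address this question in every dimension and beyond two layers.

**From points to spheres.** A unit in a deeper layer depends on several projections of $x$. Its moments are those of a signed density on the unit sphere of a subspace. Learning a deep network is thus a deconvolution problem in which the support is a continuum, and mass cancels both within and between units.

**Tensor decomposition.** Sum-of-squares [2] and smoothed tensor methods [3, 4] recover points from moment tensors at a cost exponential in their order. The smoothed results perturb the hidden weights to make their tensor powers independent. Liu and Li [5] and Diakonikolas and Kane [6] avoid storing high-order tensors by projecting after each new factor. Their estimators still have variance exponential in the order.

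**Learning planted networks.** Building on [6], Zheng [7] and Diakonikolas, Diakonikolas, Wang and Zarifis [8] learn two-layer ReLU networks with positive output weights in fully polynomial time. Liu and Yan [9] allow a fixed number of negative weights. These results concern one hidden layer without biases.

Less is known for deeper networks. Polynomial regression takes time $d^{\mathrm{poly}(1/\epsilon)}$ [10]. Methods that find the span of all hidden weights and then search it are exponential in the size of the network [11, 12]. Goel and Panigrahy [13] recover the first layer when its thresholds are high. To our knowledge, no polynomial-time algorithm was known for the model below, even for $r=2$.

## 2 Main results

Let $x\sim\mathcal N(0,I_d)$ and $\varphi(u)=\mathbf 1\{u>0\}$. Consider
$$f(x)=\sum_{i=1}^n a_ih_i(x),\qquad h_i(x)=G_i\big(\varphi(w_{i1}^\top x-b_{i1}),\dots,\varphi(w_{ir_i}^\top x-b_{ir_i})\big),\tag{1}$$
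where $r_i\le r$, the $w_{il}$ are unit vectors, and the $G_i:\{0,1\}^{r_i}\to\{0,1\}$ are arbitrary non-constant functions. All of these are unknown, and units may share neurons.

A zero-one network with $L$ hidden layers, a dense first layer and fan-in $\Delta$ in the other hidden layers has this form, with $r=\Delta^{L-1}$. So does a sum of oblique decision trees of depth $r$, with one unit per leaf.

We observe independent pairs $(x,y)$ with $\mathbb E[y\mid x]=f(x)$ and $\mathbb E(y-f(x))^4\le1$.

**Assumption $A_1(\lambda,B)$.** For each $i$, the Gram matrix of $w_{i1},\dots,w_{ir_i}$ has eigenvalues at least $\lambda$, and the hyperplanes $w_{il}^\top x=b_{il}$ share a point of norm at most $B$.

Networks without first-layer biases have $B=0$. The next assumption is a smoothed-analysis model [14] for the output layer alone.

**Assumption $A_2(\sigma)$.** The vector $a\in[-1,1]^n$ is drawn once, after everything else is fixed. Given the other coordinates, each $a_i$ has a density bounded by $1/\sigma$.

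For example, one may add independent uniform noise on $[-\sigma/2,\sigma/2]$ to arbitrary weights in $[-1/2,1/2]$.

Throughout, $\epsilon,\kappa,\sigma,\lambda\in(0,1]$. The letter $C$ denotes constants depending only on $r$ and $B$, and constants in exponents are absolute. Algorithms know the numerical parameters of the assumptions. As in [7], we count real arithmetic operations, Gaussian draws and eigendecompositions.

**Theorem 1.** *Fix $r$ and $B$, and let the network (1) obey $A_1(\lambda,B)$ and $A_2(\sigma)$. There is an algorithm using*
$$C\,(\sigma\kappa)^{-O(1)}\Big(\frac{nd}{\lambda\epsilon}\Big)^{O(r)}$$
*samples and time that returns, with probability at least $1-\kappa$,*

- *a predictor $\hat f$, evaluable within the same time, with $\|\hat f-f\|_{L_2}\le\epsilon$;*
- *a list of unit vectors containing an $\epsilon$-approximation of every $w_{il}$ on whose neuron $G_i$ depends.*

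The probability is over $a$, the samples and the algorithm. The width may far exceed $d$, and different units may be arbitrarily close.

Two features of the theorem are unavoidable for statistical query algorithms.

- **The exponent.** A parity of $r$ of the bits $\varphi(x_1),\dots,\varphi(x_d)$ is a single unit obeying $A_1(1,0)$. Its statistical query complexity is $d^{\Omega(r)}$ [15].
- **The perturbation.** Without $A_2$, the case $r=1$, $B=0$ contains mixtures of linear classifiers, whose statistical query complexity is superpolynomial [16].

Theorem 1 follows from a general deconvolution theorem. Let $x_V$ be the projection of $x$ on a subspace $V$, and fix $\Lambda\ge1$.

- A function $g$ *lives on* $V$ if $g(x)=g(x_V)$ and $|g(x)|\le\Lambda(1+\|x_V\|)^r$.
- A function $h$ *has a corner on* $V$ if, as distributions,
$$\langle Q,\nabla^p h\rangle=\delta_z(x_V)\tag{corner}$$
for a tensor $Q$ of order $p\le2r$ with $\|Q\|\le\Lambda$ and a point $z\in V$ with $\|z\|\le B$.

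**Assumption $A_3(\Lambda,B)$.** We have $f=h_0+\sum_{i=1}^na_ih_i$. There are subspaces $V_1,\dots,V_N$, of dimensions between $1$ and $r$, such that each of $h_0,\dots,h_n$ is a sum of $N$ functions living on $V_1,\dots,V_N$ respectively. For each $l$, some $h_i$ with $i\ge1$ has a corner on $V_l$.

Let $\mathcal S(V)$ be the unit sphere of $V$, and put $\Omega=\bigcup_l\mathcal S(V_l)$. Let $f_{\le D}$ be the $L_2$ projection of $f$ on polynomials of degree at most $D$.

**Theorem 2.** *Under $A_2(\sigma)$ and $A_3(\Lambda,B)$, for every $D\ge1$, there is an algorithm using*
$$C\Big(\frac{nN\Lambda}{\sigma\kappa}\Big)^{O(1)}\Big(\frac{dD}{\epsilon}\Big)^{O(r)}$$
*samples and time with the following guarantee. With probability at least $1-\kappa$, it returns a predictor with $\|\hat f-f_{\le D}\|_{L_2}\le\epsilon$, evaluable within the same time, and a list of unit vectors that comes within $\epsilon$ of every point of $\Omega$.*

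Sections 3–6 prove Theorem 2, and Section 7 derives Theorem 1. Longer proofs are in the Appendix.

## 3 Background

**Hermite moments.** Tensors carry the Frobenius norm. A tensor $\psi$ of order $t$ defines the polynomial $\psi(w)=\langle\psi,w^{\otimes t}\rangle$. For a symmetric tensor $M$ of order $k\ge t$, the contraction $M\psi$ has order $k-t$.

Let $\gamma$ be the Gaussian density and $H_k=(-1)^k\nabla^k\gamma/(\sqrt{k!}\,\gamma)$. Define
$$M_k(g)=\mathbb E[g(x)H_k(x)]=\frac{\mathbb E[\nabla^kg(x)]}{\sqrt{k!}},\qquad M_k=M_k(f),$$
with derivatives in the sense of distributions. For $g\in L_2$, we have $g=\sum_k\langle M_k(g),H_k\rangle$ and $\|g\|_{L_2}^2=\sum_k\|M_k(g)\|^2$.

**Networks as measures.** Put $F=(n+1)N\Lambda$. The next lemma turns learning into deconvolution.

**Lemma 3.** *Under $A_3$, for all $k\ge0$ and $\tau\in(0,1]$ there is a signed measure $\mu_k$ on $\Omega$ with*
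$$\Big\|M_k-\int w^{\otimes k}d\mu_k(w)\Big\|\le\tau,\qquad \|\mu_k\|_{TV}\le CF(k+1)^{r/2}\log^r(F/\tau).$$

**Cancellation challenge.** We locate $\Omega$ by finding the polynomials that vanish on it. For a positive measure, $M_{2t}\psi=0$ gives $\int\psi^2d\mu=0$, so $\psi$ vanishes on the support. For signed measures this fails. The next section restores the implication in a quantitative form.

## 4 Neural deconvolution

**Positivity from a corner.** A unit with a corner has indefinite moments, but a suitable contraction of them is positive. Below, $dw$ is the uniform probability measure on $\mathcal S(V)$.

**Lemma 4** (Certificate). *Suppose that $h$ has a corner on $V$. For every $t\ge1$ there are tensors $q_j$ of order $j=0,\dots,2t+2r+1$, with $\sum_j\|q_j\|^2\le C\Lambda^2t^{2r+1}$, and a function $\varrho\ge1$ on $\mathcal S(V)$, such that*
$$\sum_jM_{2t+j}(h)\,q_j=\int_{\mathcal S(V)}\varrho(w)\,w^{\otimes2t}\,dw .$$

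The certificate depends on the unknown unit and is used only in the analysis. Reweighting by an unknown polynomial appears in [9], where one polynomial of constant degree makes every weight nonnegative. Here each corner has its own certificate, its degree grows with $t$, and the other units remain indefinite.

**Spectral averaging.** One random scalar prevents the other units from cancelling a positive block. The next lemma is the classical argument behind Wegner's estimate for random Schrödinger operators [17].

**Lemma 5.** *Let $A_u=A_0+uS$, where $A_0$ is symmetric and $S$ is positive semidefinite. For every $\eta>0$,*
$$\int_{\mathbb R}\operatorname{tr}\big(\eta S(A_u^2+\eta^2I)^{-1}\big)\,du\le\pi\operatorname{rank}S .$$

*Proof.* The integrand is nonnegative and equals the derivative of $\operatorname{tr}\arctan(A_u/\eta)$. By eigenvalue interlacing, this trace varies by at most $\pi\operatorname{rank}S$. ∎

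**Identifying the support.** For $\psi$ of order $t$, define
$$\|\psi\|_\Omega=\max_{w\in\Omega}|\psi(w)|,\qquad \|\psi\|_M^2=\sum_{k=2t}^{4t+2r+1}\|M_k\psi\|^2 .$$

**Lemma 6.** *Assume $A_2$ and $A_3$. Fix $T\ge1$ and $\eta>0$, and let $K=CN\Lambda^2T^{4r+2}/(\sigma\kappa)$. With probability at least $1-\kappa/4$ over $a$, every unit tensor $\psi$ of order $1\le t\le T$ satisfies*
$$\|\psi\|_\Omega^2\le K\big(\eta^{-1}\|\psi\|_M^2+\eta\big).\tag{2}$$

Since (2) holds for all $\psi$ at once, it applies to tensors computed from the data.

## 5 Deconvolution with finite moments

The tensors in (2) have exponentially many entries. We show that polynomially many noisy linear measurements of them suffice.

**Parameters.** Set
$$T=\max\{D,\lceil240d^2/\epsilon^2\rceil\},\qquad J=4T+2r+2,\qquad R=N(T+1)^r .$$
Let $X=C(K+F^2J^r+1/\epsilon)$, and put
$$\delta=X^{-7},\qquad\eta=12X^{-10},\qquad\tau=X^{-11}.$$
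Note that $K$ does not depend on $\eta$. Since $\log^r(FX^{11})\le C\sqrt X$, a large enough constant in $X$ ensures
$$X\ge\max\{48,\,1/\epsilon,\,J,\,K\},\qquad \|\mu_k\|_{TV}\le X\quad\text{for all }k\le J,\tag{3}$$
where $\mu_k$ is given by Lemma 3 with this $\tau$.

**Nested subspaces.** Following [5, 6, 7] and matrix product state tomography [18], we start from $\mathcal P_0=\mathbb R$ and split orthogonally
$$\mathcal P_{t-1}\otimes\mathbb R^d=\mathcal P_t\oplus\mathcal D_t,\qquad\dim\mathcal P_t\le R.$$
We keep $\mathcal P_t$ and discard $\mathcal D_t$. The aim is to keep $w^{\otimes t}$ close to $\mathcal P_t$ for every $w\in\Omega$.

**Restarting.** To decide whether $\psi$ can be discarded, we must approximate $M_k\psi$. Projecting it on the kept spaces causes a relative error $\sqrt\delta$. Inequality (2) would amplify that error by a polynomial factor at every step. We therefore test against larger spaces, in which the construction may fail once and start again:
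$$\mathcal E_j=\mathcal P_j\oplus\bigoplus_{s=1}^j\mathcal D_s\otimes\mathcal P_{j-s}.$$
Let $\Pi$ denote orthogonal projection, and write $\ell_s(w)=\|\Pi_{\mathcal D_s}w^{\otimes s}\|^2$.

**Lemma 7** (Restart). *If $w$ is a unit vector with $\sum_{s\le j}\ell_s(w)\le\delta$, then*
$$\operatorname{dist}(w^{\otimes j},\mathcal P_j)^2\le\delta,\qquad\operatorname{dist}(w^{\otimes j},\mathcal E_j)^2\le\delta^2 .$$

*Proof.* By induction, there is an orthogonal decomposition
$$(\mathbb R^d)^{\otimes j}=\mathcal P_j\oplus\bigoplus_{s=1}^j\mathcal D_s\otimes(\mathbb R^d)^{\otimes(j-s)}.$$
Hence the first squared distance equals $\sum_{s\le j}\ell_s(w)$. The second equals $\sum_{s\le j}\ell_s(w)\operatorname{dist}(w^{\otimes(j-s)},\mathcal P_{j-s})^2\le\delta^2$. ∎

For $2t\le k\le4t+2r+1$, write $k-t=j_1+j_2+j_3+j_4$ with $0\le j_1,j_2,j_3\le t-1$ and $0\le j_4\le2r+4$. Define the test space
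$$\mathcal F_{t,k}=\mathcal E_{j_1}\otimes\mathcal E_{j_2}\otimes\mathcal E_{j_3}\otimes(\mathbb R^d)^{\otimes j_4}.$$
It is known before step $t$, and its dimension is at most $(TR^2d)^3d^{2r+4}$.

> **Algorithm 1** Deconvolution with finite moments
>
> For $t=1,\dots,T$:
>
> 1. Let $\Phi_t$ be the linear map $\psi\mapsto(\Pi_{\mathcal F_{t,k}}M_k\psi)_{k=2t}^{4t+2r+1}$ on $\mathcal P_{t-1}\otimes\mathbb R^d$.
> 2. Obtain an estimate $\hat\Phi_t$ with $\|\hat\Phi_t-\Phi_t\|_{\rm op}\le\tau$.
> 3. Let $\mathcal P_t$ be spanned by the top $\min\{R,d\dim\mathcal P_{t-1}\}$ eigenvectors of $\hat\Phi_t^\top\hat\Phi_t$. Let $\mathcal D_t$ be spanned by the others.

**Theorem 8.** *Assume $A_3$ and (2). Then Algorithm 1 achieves $\operatorname{dist}(w^{\otimes t},\mathcal P_t)^2\le\delta$ for all $t\le T$ and $w\in\Omega$.*

## 6 Polynomial-time deconvolution

### 6.1 Moments from samples

A tensor $\psi$ is a *tensor train of width $R$* if
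$$\langle\psi,\xi_1\otimes\dots\otimes\xi_k\rangle=U_1(\xi_1)\cdots U_k(\xi_k),$$
where each $U_j$ is a linear map into matrices of size at most $R\times R$. The orthonormal bases of $\mathcal P_t$, $\mathcal D_t$ and $\mathcal P_{t-1}\otimes\mathbb R^d$ have this form, and so do their tensor products. Every entry of $\Phi_t$ is therefore $\langle M_k,\psi\rangle$ for a known unit tensor train $\psi$.

We estimate these entries with a discrete version of Itô's multiple Wiener integral [19]. Let $m=J^2$. Given $x$, draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_m$ with average $\bar\zeta$, and set $\xi_s=x/\sqrt m+\zeta_s-\bar\zeta$. For $\psi$ of order $k\le J$, define
$$Y_\psi(x,\zeta)=\frac{m^{k/2}}{\sqrt{k!}\binom mk}\sum_{s_1<\dots<s_k}\langle\psi,\xi_{s_1}\otimes\dots\otimes\xi_{s_k}\rangle .$$

**Lemma 9.** *We have $\mathbb E[Y_\psi\mid x]=\langle\psi,H_k(x)\rangle$ and $\mathbb EY_\psi^2\le2\|\psi\|^2$. Variables $Y_\psi$ of different orders are orthogonal. If $\psi$ is a tensor train of width $R$, then $Y_\psi$ is computable in time $\mathrm{poly}(J,R,d)$. If also $\|\psi\|=1$, then $\langle M_k,\psi\rangle$ can be estimated to accuracy $\alpha$, with failure probability $\beta$, in time $C\,\mathrm{poly}(J,R,d,F,1/\alpha,1/\beta)$.*

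The variance does not grow with $k$, which is what permits moments of polynomially large order.

### 6.2 Recovering the function and the support

**Lemma 10.** *Given the conclusion of Theorem 8, one can construct $\hat f$ with $\|\hat f-f_{\le D}\|_{L_2}\le\epsilon$, with probability at least $1-\kappa/4$. Construction and evaluation take time $C\,\mathrm{poly}(X,R,d,1/\kappa)$.*

To recover the support we use sequential Gaussian contractions, as in [7, 9].

> **Algorithm 2** Randomized support recovery
>
> 1. Draw $(z_1,\dots,z_T)$ with density $\|\Pi_{\mathcal P_T}(z_1\otimes\dots\otimes z_T)\|^2/\dim\mathcal P_T$ with respect to the standard Gaussian measure.
> 2. Return $\pm v$, where $v$ is a top unit eigenvector of $\sum_sz_sz_s^\top$.

**Lemma 11.** *Algorithm 2 runs in time $\mathrm{poly}(T,R,d)$. Given the conclusion of Theorem 8, for each $w\in\Omega$ it returns a vector within $\epsilon/2$ of $w$ with probability at least $1/(4R)$.*

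*Proof of Theorem 2.* By Lemma 6, inequality (2) fails with probability at most $\kappa/4$. Run Algorithm 1, estimating every entry by Lemma 9 with fresh samples and total failure probability $\kappa/4$. Theorem 8 then applies, and Lemma 10 gives the predictor.

The set $\Omega$ has an $\epsilon/2$-net of size at most $N(5/\epsilon)^r$. By Lemma 11, $\lceil4R\log(4N(5/\epsilon)^r/\kappa)\rceil$ runs of Algorithm 2 come within $\epsilon/2$ of every net point, except with probability $\kappa/4$.

The total cost is $C\,\mathrm{poly}(X,R,d^r,1/\kappa)$, which is the stated bound. ∎

## 7 Zero-one activations and beyond

Theorem 1 now reduces to a property of a single unit.

**Proposition 12.** *Under $A_1(\lambda,B)$, the network (1) obeys $A_3(\Lambda,B)$ with $N\le2^rn$ and $\Lambda=4^r\lambda^{-r/2}$. Every $w_{il}$ on whose neuron $G_i$ depends lies in $\Omega$. Moreover, $\|f-f_{\le D}\|_{L_2}^2\le n^2r/\sqrt D$.*

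Theorem 1 follows by applying Theorem 2 with accuracy $\epsilon/2$ and $D=\lceil16r^2n^4/\epsilon^4\rceil$.

The same argument covers other architectures. Write $y_l=w_{il}^\top x-b_{il}$.

**Corollary 13.** *Theorem 1 remains true if any of the units are replaced by max-pooled ReLUs, $\max\{0,y_1,\dots,y_{r_i}\}$, or by gated ReLUs, $\prod_l\max\{0,y_l\}$.*

The term $h_0$ in $A_3$ needs no corner. This gives a statement for arbitrary link functions.

**Corollary 14.** *Let $V_1,\dots,V_n$ be any nonzero subspaces of dimension at most $r$. Let $g_i$ be any $1$-Lipschitz functions with $|g_i(0)|\le1$, and let $O_i$ be any orthant of $V_i$. For independent $a_i$ uniform on $[0,\sigma]$, the function*
$$f(x)=\sum_{i=1}^n\big(g_i(x_{V_i})+a_i\mathbf 1\{x_{V_i}\in O_i\}\big)$$
*can be learned to $L_2$ error $\epsilon$, with probability at least $1-\kappa$, in time $C(\sigma\kappa)^{-O(1)}(nd/\epsilon)^{O(r)}$.*

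## 8 Discussion

For fixed $r$ and $B$, and for every well-conditioned choice of hidden layers, all but a small fraction of output weights give a network that is easy to learn. The result has several limits.

**Gradient descent.** Our algorithm is spectral, and its polynomial has a large degree. It does not show that gradient descent succeeds. The predictor is not itself a zero-one network, and the list may contain vectors far from $\Omega$.

**Weak corners.** We need every corner to be visible, which is the role of $\lambda$ and $B$. A very weak corner hardly affects $f$, yet our induction still has to track it. Removing $A_1$ for prediction is open.

**Deep ReLU units.** A general deep ReLU unit has several vertices. Corollary 14 covers such units when the link function is perturbed. Perturbing only their output weights would require a version of Lemma 4 for several vertices at once.

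# Appendix

## A Networks as measures

We first compute the moments of a Dirac mass. Let $\dim V=s\le r$ and $z\in V$, and write $\Delta_z(x)=\delta_z(x_V)$. Let $\gamma_V$ and $H_k^V$ be the Gaussian density and Hermite tensors of $V$, and let $Z$ be a standard Gaussian vector in $V$. Differentiating $\gamma_V(z)=(2\pi)^{-s/2}\mathbb Ee^{-\mathrm iZ^\top z}$ gives
$$M_k(\Delta_z)=\gamma_V(z)H_k^V(z)=\frac{(2\pi)^{-s/2}}{\sqrt{k!}}\,\mathbb E\big[(\mathrm iZ)^{\otimes k}e^{-\mathrm iZ^\top z}\big].$$
Pass to polar coordinates and take real parts. Weighting the law of a chi variable $\chi_s$ by its $k$th power gives the law of $\chi_{k+s}$. Hence
$$M_k(\Delta_z)=\nu_{k,s}\int_{\mathcal S(V)}c_{k,s}(w^\top z)\,w^{\otimes k}\,dw,\tag{4}$$
where
$$c_{k,s}(u)=\mathbb E\cos\big(u\chi_{k+s}-\tfrac{k\pi}2\big),\qquad\nu_{k,s}=\frac{(2\pi)^{-s/2}\,\mathbb E\chi_s^k}{\sqrt{k!}} .$$
Since $\mathbb E\chi_s^k=2^{k/2}\Gamma(\frac{k+s}2)/\Gamma(\frac s2)$, Stirling's formula yields
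$$C^{-1}\le\nu_{k,s}/(k+1)^{s/2-3/4}\le C.\tag{5}$$

**Proof of Lemma 3.** By $A_3$, we can write $f=\sum_lf_l$, where $f_l$ depends only on $x_{V_l}$ and $|f_l|\le(n+1)\Lambda(1+\|x_{V_l}\|)^r$. Let $\rho=C\sqrt{\log(F/\tau)}$.

For a large enough constant, the part of $f_l$ on $\{\|x_{V_l}\|>\rho\}$ has $L_2$ norm at most $\tau/N$. The same bound holds for its $k$th moment. The remaining part has moment
$$\int_{z\in V_l,\ \|z\|\le\rho}f_l(z)M_k(\Delta_z)\,dz .$$
By (4) and $|c_{k,s}|\le1$, this is the $k$th moment of a signed measure on $\mathcal S(V_l)$ with total variation at most $C\nu_{k,s}(n+1)\Lambda\rho^{2r}$. Sum over $l$ and use (5). ∎

## B Neural deconvolution

**Proof of Lemma 4.** We first construct a certificate for $\Delta_z$, with orders $j\le2t+1$ and $\sum_j\|q_j\|^2\le Ct$.

*Large $t$.* As $k\to\infty$, the variable $\chi_{k+s}-\sqrt k$ converges in law to $\mathcal N(0,1/2)$. Characteristic functions then converge uniformly on compact sets, so
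$$c_{k,s}(u)=e^{-u^2/4}\cos\big(u\sqrt k-\tfrac{k\pi}2\big)+o(1)$$
uniformly in $|u|\le\sqrt2B$ and $s\le r$. Put $\theta=2u\sqrt t$. Up to $o(1)$ terms, uniformly in $|u|\le B$,
$$c_{4t,s}(u)=e^{-u^2/4}\cos\theta,\qquad c_{2t,1}(\sqrt2u)=(-1)^te^{-u^2/2}\cos\theta,$$
$$c_{4t+1,s}(u)=e^{-u^2/4}\sin\theta,\qquad c_{2t+1,1}(\sqrt2u)=(-1)^te^{-u^2/2}\sin\theta .$$
Thus there is $t_0=t_0(r,B)$ such that, for $t\ge t_0$ and $|u|\le B$,
$$(-1)^t\sum_{j\in\{2t,2t+1\}}c_{2t+j,s}(u)\,c_{j,1}(\sqrt2u)=e^{-3u^2/4}+o(1)\ge\tfrac12e^{-B^2}.\tag{6}$$

For $j\in\{2t,2t+1\}$, define
$$q_j=\frac{(-1)^tC_0}{\nu_{j,1}\,\nu_{2t+j,s}}\,M_j(\Delta_{\sqrt2z}),\qquad C_0=2(2\pi)^{r/2}e^{2B^2},$$
and set the other $q_j$ to zero. Equations (4) and (5) give $\|q_j\|\le Ct^{1/4}$.

Let $w\in\mathcal S(V)$ and $u=w^\top z$. The value $\langle H_j^V(\sqrt2z),w^{\otimes j}\rangle$ is the normalized univariate Hermite polynomial of degree $j$ at $\sqrt2u$. Applying (4) in dimension one gives
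$$\langle M_j(\Delta_{\sqrt2z}),w^{\otimes j}\rangle=\omega(w)\,\nu_{j,1}\,c_{j,1}(\sqrt2u),$$
where
$$\omega(w)=(2\pi)^{-(s-1)/2}e^{u^2-\|z\|^2}\ge(2\pi)^{-r/2}e^{-B^2}.$$
By (4), $\sum_jM_{2t+j}(\Delta_z)q_j=\int\varrho(w)w^{\otimes2t}dw$, where $\varrho(w)$ is $C_0\,\omega(w)$ times the left side of (6). Therefore $\varrho\ge1$.

*Small $t$.* Let $t<t_0$. For a polynomial $P$ on $V$, the identity $\sqrt{k!}H_k^V(z)=\mathbb E(z+\mathrm iZ)^{\otimes k}$ gives
$$L_z(P):=\mathbb E[P(\nabla)\Delta_z]=\gamma_V(z)\,\mathbb EP(z+\mathrm iZ).$$
The real bilinear form $(P,P')\mapsto L_z(PP')$ on polynomials of degree at most $2t$ is nondegenerate. Indeed, $P\mapsto P(z+\mathrm i\,\cdot)$ is an automorphism of the complexified space, and the form $\mathbb E[P(Z)P'(Z)]$ is nondegenerate.

Hence a unique real $P'$ of degree at most $2t$ satisfies $L_z(PP')=\int_{\mathcal S(V)}P\,dw$ for all $P$ of degree at most $2t$. Let $P'_j$ be its symmetric coefficient tensor of order $j$, and put $q_j=\sqrt{(2t+j)!}\,P'_j$. Testing against homogeneous $P$ of degree $2t$ shows that
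$$\sum_jM_{2t+j}(\Delta_z)q_j=\int_{\mathcal S(V)}w^{\otimes2t}dw .$$
Identify $V$ with $\mathbb R^s$. The polynomial $P'$ is continuous in $z$, the ball $\|z\|\le B$ is compact, and there are finitely many pairs $(s,t)$. So $\sum_j\|q_j\|^2\le C$.

*From $\Delta_z$ to $h$.* The corner identity implies
$$M_k(\Delta_z)=\sqrt{(k+p)!/k!}\;M_{k+p}(h)\,Q .$$
Replace each $q_j$ by the tensor $\sqrt{(2t+j+p)!/(2t+j)!}\;Q\otimes q_j$, which has order $j+p\le2t+2r+1$. Squared norms grow by a factor at most $C\Lambda^2t^{2r}$. ∎

**Proof of Lemma 6.** Fix $l\le N$ and $t\le T$. Choose $i\ge1$ such that $h_i$ has a corner on $V_l$, and take its certificate $(q_j)$. The certificate does not depend on $a$. View
$$A=\sum_jM_{2t+j}\,q_j$$
as a symmetric operator on $(\mathbb R^d)^{\otimes t}$. Then $A=A_0+a_iS$, where $A_0$ is determined by the other coordinates of $a$, and
$$S=\int_{\mathcal S(V_l)}\varrho(w)\,w^{\otimes t}(w^{\otimes t})^\top dw .$$
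The operator $S$ is positive semidefinite. Its rank is at most $\dim\operatorname{Sym}^t(V_l)\le R_0:=(T+1)^r$.

Condition on the other coordinates of $a$. Lemma 5 and $A_2$ give
$$\mathbb E\operatorname{tr}\big(\eta S(A^2+\eta^2I)^{-1}\big)\le\pi R_0/\sigma .$$
By Markov's inequality and a union bound, with probability at least $1-\kappa/4$ this trace is at most $K_0=4\pi R_0NT/(\sigma\kappa)$ for all pairs $(l,t)$.

On this event, every unit $\psi$ satisfies
$$\psi^\top S\psi\le\big\|S^{1/2}(A^2+\eta^2I)^{-1/2}\big\|_F^2\,\big(\|A\psi\|^2+\eta^2\big)\le K_0\big(\eta^{-1}\|A\psi\|^2+\eta\big).$$
By Cauchy–Schwarz and Lemma 4,
$$\|A\psi\|^2\le\Big(\sum_j\|q_j\|\,\|M_{2t+j}\psi\|\Big)^2\le C\Lambda^2T^{2r+1}\|\psi\|_M^2 .$$

Finally, the restriction of $\psi$ to $\mathcal S(V_l)$ belongs to an orthogonally invariant function space of dimension at most $R_0$. The reproducing kernel of that space is constant on the diagonal, where it equals the dimension. Therefore
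$$\max_{\mathcal S(V_l)}\psi(w)^2\le R_0\int_{\mathcal S(V_l)}\psi(w)^2dw\le R_0\,\psi^\top S\psi .$$
Combining the last three displays proves (2). ∎

## C Deconvolution with finite moments

**Proof of Theorem 8.** By Lemma 7, it suffices to show that $\ell_t(w)\le\delta/T$ for all $t\le T$ and $w\in\Omega$. We use induction on $t$. Assume the bound at all earlier steps. If $\mathcal D_t=\{0\}$ there is nothing to prove, so let $\psi\in\mathcal D_t$ be a unit tensor.

*The measured part is small.* Each $M_k$ lies in $\sum_l\operatorname{Sym}^k(V_l)$. Hence $\Phi_t$ factors through the projection on $\sum_l\operatorname{Sym}^t(V_l)$, and $\operatorname{rank}\Phi_t\le R$. The $(R+1)$st singular value of $\hat\Phi_t$ is then at most $\tau$. Thus $\|\hat\Phi_t\psi\|\le\tau$ and $\|\Phi_t\psi\|\le2\tau$.

*The unmeasured part is small.* By the induction hypothesis and Lemma 7, every $w\in\Omega$ satisfies
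$$\operatorname{dist}(w^{\otimes(k-t)},\mathcal F_{t,k})^2\le1-(1-\delta^2)^3\le3\delta^2 .$$
By Lemma 3, $M_k\psi$ is within $\tau$ of $\int\psi(w)w^{\otimes(k-t)}d\mu_k(w)$. Using (3),
$$\operatorname{dist}(M_k\psi,\mathcal F_{t,k})\le\sqrt3\,X\delta\|\psi\|_\Omega+\tau .$$
There are at most $J\le X$ values of $k$, so
$$\|\psi\|_M^2\le4\tau^2+X\big(6X^2\delta^2\|\psi\|_\Omega^2+2\tau^2\big)\le6X^3\delta^2\|\psi\|_\Omega^2+6X\tau^2 .$$

*Closing the induction.* Insert this bound into (2). Since $K\le X$, $\eta=12X^4\delta^2$ and $6X\tau^2\le\eta^2$, we get
$$\|\psi\|_\Omega^2\le\tfrac12\|\psi\|_\Omega^2+2X\eta .$$
Therefore
$$\|\psi\|_\Omega^2\le48X^{-9}\le X^{-8}\le\delta/T .$$
As $\ell_t(w)$ is the maximum of $\psi(w)^2$ over unit $\psi\in\mathcal D_t$, the induction is complete. ∎

## D Polynomial-time deconvolution

**Proof of Lemma 9.** A covariance computation shows that $\xi_1,\dots,\xi_m$ are independent standard Gaussians with $\sum_s\xi_s=\sqrt m\,x$. For a polynomial $g$ and distinct indices, Gaussian integration by parts gives
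$$\mathbb E\big[g(x)\,\xi_{s_1}\otimes\dots\otimes\xi_{s_k}\big]=m^{-k/2}\sqrt{k!}\,M_k(g).$$
Hence $\mathbb E[g(x)Y_\psi]=\langle M_k(g),\psi\rangle$. Polynomials are dense in $L_2$, so $\mathbb E[Y_\psi\mid x]=\langle\psi,H_k(x)\rangle$.

Terms indexed by different subsets of $\{1,\dots,m\}$ are orthogonal, and each has second moment $\|\psi\|^2$. This gives orthogonality between different orders, and
$$\mathbb EY_\psi^2=\|\psi\|^2\prod_{j<k}(1-j/m)^{-1}\le2\|\psi\|^2,$$
because $m\ge k^2$.

For a tensor train, the sum defining $Y_\psi$ is the value $v_{m,k}$ of the recursion
$$v_{s,j}=v_{s-1,j}+v_{s-1,j-1}U_j(\xi_s),\qquad v_{s,0}=1,\qquad v_{0,j}=0\ \ (j\ge1).$$

Finally, $\zeta$ is independent of $(x,y)$, so $\mathbb E[yY_\psi]=\langle M_k,\psi\rangle$. We have $\mathbb Ey^4\le CF^4$. For unit $\psi$, clipping $y$ to $[-b,b]$ changes this expectation by at most $\sqrt{2\,\mathbb Ey^4}/b$, and leaves a variance at most $2b^2$. Take $b=CF^2/\alpha$, average over samples, and apply Chebyshev's inequality. ∎

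**Proof of Lemma 10.** By Lemma 3, (3) and Theorem 8,
$$\operatorname{dist}(M_k,\mathcal P_k)\le X\sqrt\delta+\tau\le2X^{-5/2}\qquad(k\le D).$$
Estimate the coordinates of $M_k$ in the basis of $\mathcal P_k$ by Lemma 9. Except with probability $\kappa/8$, this yields $\hat M_k\in\mathcal P_k$ with $\|\hat M_k-M_k\|\le3X^{-5/2}$ for all $k\le D$. Each $\hat M_k$ is a tensor train of width $R$.

Put $g=\sum_{k\le D}\langle\hat M_k,H_k\rangle$. Symmetrization does not increase norms, so
$$\|g-f_{\le D}\|_{L_2}\le3\sqrt{D+1}\,X^{-5/2}\le\epsilon/2 .$$
Draw independent copies $\zeta^{(1)},\dots,\zeta^{(L)}$ of $\zeta$ once, and define
$$\hat f(x)=\frac1L\sum_{j=1}^L\sum_{k\le D}Y_{\hat M_k}(x,\zeta^{(j)}).$$
Lemma 9 gives $\mathbb E\|\hat f-g\|_{L_2}^2\le\frac2L\sum_k\|\hat M_k\|^2\le CF^2/L$. With $L=\lceil CF^2/(\kappa\epsilon^2)\rceil$, Markov's inequality gives $\|\hat f-g\|_{L_2}\le\epsilon/2$, except with probability $\kappa/8$. ∎

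**Proof of Lemma 11.** *Sampling.* Choose a basis tensor $\psi$ of $\mathcal P_T$ uniformly. For $t=T,\dots,1$, write the current unit tensor of $\mathcal P_t\subseteq\mathcal P_{t-1}\otimes\mathbb R^d$ as a matrix $\Psi$ with $d$ columns. Draw $z_t$ with density $\|\Psi z\|^2\gamma(z)$, and continue with $\Psi z_t/\|\Psi z_t\|\in\mathcal P_{t-1}$.

To draw $z_t$, choose an eigenvector of $\Psi^\top\Psi$ with probability equal to its eigenvalue. Use a randomly signed $\chi_3$ coordinate along it, and Gaussian coordinates elsewhere. The relative densities multiply to $\langle\psi,z_1\otimes\dots\otimes z_T\rangle^2$. Averaging over $\psi$ gives the required law.

*The ideal law.* Fix $w\in\Omega$. Write $\mathbf z=z_1\otimes\dots\otimes z_T$ and $\mathbf w=w^{\otimes T}$. Under the relative density $\langle\mathbf w,\mathbf z\rangle^2$, the $z_s$ are independent, with
$$\mathbb Ez_sz_s^\top=I+2ww^\top,\qquad\mathbb E\|z_s\|^4=(d+2)(d+4)\le15d^2.$$
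Let $W=\frac1T\sum_sz_sz_s^\top-I-2ww^\top$. Then $\mathbb E\|W\|_F^2\le15d^2/T\le\epsilon^2/16$. So the event $\mathcal G=\{\|W\|_F\le\epsilon/2\}$ has probability at least $3/4$ under this law.

Let $\theta$ be the acute angle between the lines of $v$ and $w$. Maximality of $v$ gives
$$2\sin^2\theta\le\langle W,vv^\top-ww^\top\rangle\le\sqrt2\,\|W\|_F\sin\theta .$$
On $\mathcal G$ we obtain $\min_\pm\|w\pm v\|\le\sqrt2\sin\theta\le\epsilon/2$.

*The actual law.* Its relative density is at least $\langle\Pi_{\mathcal P_T}\mathbf w,\mathbf z\rangle^2/R$. The map $\psi\mapsto\langle\psi,\mathbf z\rangle$ is an isometry into Gaussian $L_2$. By the triangle inequality,
$$\sqrt{R\,\mathbb P(\mathcal G)}\ge\|\mathbf 1_{\mathcal G}\langle\mathbf w,\mathbf z\rangle\|_{L_2}-\operatorname{dist}(\mathbf w,\mathcal P_T)\ge\sqrt{3/4}-\sqrt\delta\ge\tfrac12 .\qquad∎$$

## E Zero-one activations and beyond

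**Proof of Proposition 12.** Fix a unit and drop the index $i$. Write $y_l=w_l^\top x-b_l$. The multilinear expansion of $G$ gives
$$h=\sum_Ic_I\prod_{l\in I}\varphi(y_l),$$
with integer coefficients $|c_I|\le2^r$.

*Subspaces.* For each inclusion-maximal set $I$ with $c_I\ne0$, let $V_I=\operatorname{span}\{w_l:l\in I\}$. These sets are nonempty because $G$ is not constant. Assign each monomial to a maximal set containing it. This writes $h$ as a sum of functions that live on the $V_I$ and are bounded by $4^r$. Every variable on which $G$ depends belongs to a maximal set, so its weight vector lies in $\Omega$.

*Corners.* Let $(u_l)$ be the dual basis of $(w_l)$ in their span. Then $\|u_l\|\le\lambda^{-1/2}$. For a maximal $I$, the operator $\prod_{l\in I}\partial_{u_l}$ annihilates every monomial that does not contain $I$. With $\Sigma_I$ the Gram matrix of $(w_l)_{l\in I}$,
$$\prod_{l\in I}\partial_{u_l}\,h=c_I\prod_{l\in I}\delta_0(y_l)=c_I\det(\Sigma_I)^{-1/2}\,\delta_z(x_{V_I}).$$
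Here $z$ is the projection on $V_I$ of the common point in $A_1$, so $\|z\|\le B$. Since $|c_I|\ge1$ and $\det\Sigma_I\le1$, the tensor
$$Q=c_I^{-1}\det(\Sigma_I)^{1/2}\bigotimes_{l\in I}u_l$$
has norm at most $\lambda^{-r/2}$. This proves $A_3$, with $h_0=0$.

*Hermite tail.* We use the noise-sensitivity argument of [10]. Let $x_\theta=x\cos\theta+x'\sin\theta$, where $x'$ is an independent copy of $x$. This process is stationary, and it almost surely meets a given hyperplane at most twice per period. Hence $\mathbb P(h(x)\ne h(x_\theta))\le r\theta/\pi$.

Choose $\cos\theta=1-1/D$, so that $\theta\le\pi/\sqrt D$. For $k>D$ we have $2(1-\cos^k\theta)\ge1$. Therefore
$$\|h-h_{\le D}\|_{L_2}^2\le2\sum_k(1-\cos^k\theta)\|M_k(h)\|^2=\mathbb E\big(h(x)-h(x_\theta)\big)^2\le r/\sqrt D .$$
The triangle inequality over the $n$ units completes the proof. ∎

**Proof of Corollary 13.** Keep the notation above, and let $V$ be the span of all the $w_l$ of the unit. Since $|y_l|\le\|x_V\|+B$, both kinds of unit live on $V$ once $\Lambda\ge(1+B)^r$.

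For a gated unit, $\prod_l\partial_{u_l}^2h=\prod_l\delta_0(y_l)$.

For a max-pooled unit, $\sum_l\partial_{u_l}h=1-\prod_l\mathbf 1\{y_l\le0\}$. Applying $\prod_l\partial_{u_l}$ to this function gives $\pm\prod_l\delta_0(y_l)$.

Both operators have order at most $2r$, so $A_3$ holds with $\Lambda=C\lambda^{-r}$. Both units also satisfy $\sum_kk\|M_k(h)\|^2=\mathbb E\|\nabla h\|^2\le C$, which gives $\|h-h_{\le D}\|_{L_2}^2\le C/D$. Apply Theorem 2 with accuracy $\epsilon/2$ and $D=\lceil Cn^4/\epsilon^4\rceil$. ∎

**Proof of Corollary 14.** Take $h_0=\sum_ig_i(x_{V_i})$ and $h_i=\mathbf 1\{x_{V_i}\in O_i\}$. Differentiating $h_i$ once along each edge of $O_i$ gives $\delta_0(x_{V_i})$. Thus $A_3(1,0)$ holds with $N=n$. The two tail bounds above give $\|f-f_{\le D}\|_{L_2}\le CnD^{-1/4}$. Apply Theorem 2 with accuracy $\epsilon/2$ and $D=\lceil Cn^4/\epsilon^4\rceil$. ∎
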